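# Stable Rigidity, Point Pattern Matching and Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** McAuley, Caetano and Barbosa [1] approached near-isometric point pattern matching by replacing a complete graphical model with a sparse rigid one. Their guarantee concerns the noiseless case. In this paper we solve the complete model approximately, with the template distances replaced by *arbitrary* nonnegative dissimilarities. For every fixed dimension $d$ and every fixed $\varepsilon>0$, we give a randomized algorithm that maps $n$ objects, not necessarily injectively, into a finite scene in $\mathbb R^d$, with least-squares stress at most $1+\varepsilon$ times the minimum. The number of arithmetic operations is polynomial in $n$ and in the spread of the scene. As a consequence, metric multidimensional scaling has a randomized polynomial-time approximation scheme in every fixed dimension when the dissimilarities are polynomially bounded integers, and on the line for all rational dissimilarities. For general dissimilarities in higher dimensions there is an extra additive error, which can be made any inverse polynomial fraction of the largest squared dissimilarity.

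## 1 Introduction

In near-isometric point pattern matching we are given a template and a scene, and we look for the map from the first to the second that minimizes the sum of squared errors in the pairwise distances. This sum is called the *stress*. It depends on the template only through a table of numbers. If the table is arbitrary and the scene is all of $\mathbb R^d$, we obtain least-squares multidimensional scaling (MDS) [4].

The methods of [2] and [1] keep only the terms belonging to a sparse graph, chosen for its rigidity, and minimize these by message passing. When a perfect match exists, rigidity makes the omitted terms vanish along with the retained ones. With noise, that argument gives no comparison with the optimal stress. For an arbitrary table there is not even a template on which to draw the graph.

Little is known about guarantees in this generality. MDS is NP-hard already on the line [5]. Dhamdhere [6] gave an $O(\log n)$-approximation there and left the existence of an approximation scheme open. Anderson, Bakshi and Hopkins [7] obtained, in any fixed dimension, an additive error of $\varepsilon$ times the sum of the squared dissimilarities. That error can be far larger than the optimum precisely when the data fit well. Related results concern other objectives: Kamada–Kawai stress [8, 9], the number of violated distances [10], and maximum distortion between planar point sets [11]. We know of no earlier constant-factor approximation in polynomial time for the stress with arbitrary dissimilarities in $\mathbb R^d$.

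In this paper we obtain the factor $1+\varepsilon$ for fixed $d$ and $\varepsilon$, in randomized time polynomial in $n$ and in the spread of the scene (Theorem 13). For MDS this gives approximation schemes for polynomially bounded integer dissimilarities in every fixed dimension, which covers shortest-path distances of unweighted graphs, and for all rational dissimilarities on the line (Section 4).

The algorithm treats its current solution as a template and improves on it. Rigidity enters in a stable form: the distance errors within any set of points are controlled by a *frame* with boundedly many parameters. We split the template recursively and pass frames down the resulting tree. The main difficulty is that a nearly flat template can bend on all scales, so a single cut needs many frames. We show that all the information reaching a node of the tree can nevertheless be written in logarithmically many bits.

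Several ingredients are borrowed. Dynamic programming over a random dissection is due to Arora [12]. Solving one side of a cut against a guess of the other follows Goldreich, Goldwasser and Ron [13], and summarizing a dense interaction by a matrix of bounded rank follows Frieze and Kannan [14]. Correlation clustering with a fixed number of clusters, for which a scheme is known [15], is the special case in which the scene is a regular simplex and the dissimilarities are 0 or 1.

## 2 Background

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\delta_{ij}=\delta_{ji}\ge0$ with $\delta_{ii}=0$. The scene $\mathcal S\subset\mathbb R^d$ has $m\ge 2$ points. We scale so that its closest points are at distance 1. Its diameter $\Phi$ is then called its *spread*, and $m\le(2\Phi+1)^d$. A *matching* is any $x\in\mathcal S^V$. We minimize

$$J(x)=E(x)+\sum_i\theta_i(x_i),\qquad E(x)=\sum_{i<j}\big(|x_i-x_j|-\delta_{ij}\big)^2 .$$

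The optional terms $\theta_i:\mathcal S\to[0,\infty]$, each finite somewhere, can express appearance costs as in [3]. The objective of [1] is, up to a factor 2, the case in which $\theta=0$ and $\delta$ is the distance matrix of a template. A sum of functions of the individual $x_i$ is called a *field*.

Time is measured in the usual real-arithmetic model: arithmetic operations, square roots, comparisons and uniform random numbers have unit cost. We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on $d$. Constants $c_1,c_2,\dots$ also depend only on $d$.

Exact minimization is NP-hard. With $\mathcal S=\{0,1\}$, and $\delta_{ij}=1$ on the edges of a graph and $\frac12$ on its non-edges, the problem is maximum cut. Very small noise, however, is handled by trilateration, the idea behind [2] (see [16] for its stability).

**Lemma 1.** *Put $\tau_0=(4(d+1)\Phi)^{-2}$. In time polynomial in $n$ and $m$ one can list a set of matchings that includes every $q$ with $E(q)<\tau_0$.*

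*Proof.* For each choice of at most $d+1$ anchors $a\in V$ and positions $s_a\in\mathcal S$, let $x_i$ be a scene point $s$ minimizing $\max_a\big||s-s_a|-\delta_{ia}\big|$. Consider anchors whose images under $q$ form a simplex of largest volume in the affine hull of $q$, with $s_a=q_a$. By Cramer's rule, $q_i=\sum_a t_aq_a$ with $\sum t_a=1$ and $|t_a|\le1$. Hence

$$|x_i-q_i|^2=\sum_a t_a\big(|x_i-q_a|^2-|q_i-q_a|^2\big)\le(d+1)\cdot2\Phi\cdot2\sqrt{E(q)}<1,$$

so $x=q$. ∎

## 3 An Improved Model

Most of this section describes one round of the algorithm. Its input includes a *template* $p$ of $n$ distinct points in $\mathbb R^d$, which need not fit $\delta$ well. Put $r_{ij}=|p_i-p_j|$ and

$$e_{ij}=\delta_{ij}-r_{ij},\qquad f_{ij}(s,s')=|s-s'|-r_{ij},\qquad \Delta_{ij}(s,s')=|s-s'|^2-r_{ij}^2 .$$

The pair $ij$ costs $(f_{ij}-e_{ij})^2$. For a configuration $y$ we write $f_{ij}(y)$ and $\Delta_{ij}(y)$, and put $\sigma_{ij}(y)=r_{ij}+|y_i-y_j|$. Thus $\Delta_{ij}=f_{ij}\sigma_{ij}$.

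During a round we rescale so that a cube of diameter 1 contains $p$, $\mathcal S$ and the origin. Let $\Lambda$ be an integer with $n,m\le2^\Lambda$ and $r_{ij}\ge2^{-\Lambda}$ for $i\ne j$. The accuracy parameter is $\gamma=2^{-t_0}$, for an integer $t_0\ge8$. A subscript $\gamma$ on $O$ or $\lesssim$ permits dependence on $\gamma$. For the analysis only, fix a matching $q$ with $J(q)<\infty$.

> **Algorithm 1: Tree generation.**
> 1. The root is the cube. A node $v$ is a box of diameter $R_v$, containing the template points indexed by a set $C_v$ of size $N_v$.
> 2. If $N_v\ge2$, cut the box perpendicularly to a longest side. The position is uniform among the *admissible* positions in the middle third of that side.

Admissibility is defined in (8) below, and holds for at least half of the middle third. So the cut at $v$ separates a given pair with probability $\lesssim r_{ij}/R_v$. A child of $v$ has diameter between $R_v/3$ and $(1-\frac5{9d})^{1/2}R_v$. The depth is therefore $O(\Lambda)$, and for every $i$ and $a>0$,

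$$\sum_{v:\ i\in C_v,\ R_v\ge a}(a/R_v)^{1/4}\lesssim1. \tag{1}$$

A pair in $C_v$ is *near* if $r_{ij}\le\gamma R_v$, and *far* otherwise. We will replace the separated pairs of each kind by fields.

### Frames

**Definition 2.** A *frame* $g=(L,Z)$ consists of an affine map $L:\mathbb R^d\to\mathbb R^d$ and an antisymmetric function $Z$ on $\mathbb R^d\times\mathbb R^d$ that is affine in each argument. For $s\in\mathbb R^d$, put $w_i(s)=s-Lp_i$ and

$$\beta^g_{ij}(s)=|s|^2-2\langle s,Lp_j\rangle+\langle Lp_i,Lp_j\rangle-|p_i|^2+\langle p_i,p_j\rangle+Z(p_i,p_j).$$

This is an affine function of $p_j$. Expanding gives

$$\Delta_{ij}(s,s')=\beta_{ij}(s)+\beta_{ji}(s')-2\langle w_i(s),w_j(s')\rangle,\qquad \beta_{ii}(s)=|w_i(s)|^2. \tag{2}$$

For $W\subseteq V$, let $P$ be the orthogonal projection of $\mathbb R^W$ onto the vectors $(\phi(p_j))_{j\in W}$ with $\phi$ affine. The *leverages* $\ell_j=P_{jj}$ are positive and have sum at most $d+1$. Every $z$ in the range of $P$ satisfies $z_j^2\le\ell_j\|z\|^2$. Define

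$$\rho^g_i(s)^2=\sum_{j\in W}\beta^g_{ij}(s)^2,\qquad\text{so that}\qquad |\beta_{ij}(s)|\le\sqrt{\ell_j}\,\rho_i(s),\quad |w_i(s)|^2\le\sqrt{\ell_i}\,\rho_i(s).$$

We add a superscript $W$ when the set needs to be shown. For a configuration $y$, let $\beta^g(y)$ be the matrix $(\beta^g_{ij}(y_i))$, and let $\|\cdot\|_W$ be the Frobenius norm on $W\times W$. By Cauchy–Schwarz,

$$\sum_{i\in W}|w_i(y_i)|^2\lesssim\|\beta^g(y)\|_W. \tag{3}$$

The next lemma is our stable form of rigidity. It needs no general position assumption.

**Lemma 3.** *Let $y$ be a configuration on $W$.*

*(a) For every frame and all $i,j\in W$, $\ \Delta_{ij}(s,s')^2\le8\big(\ell_j\rho_i(s)^2+\ell_i\rho_j(s')^2\big)$. In particular $\|\Delta(y)\|_W\lesssim\|\beta^g(y)\|_W$.*

*(b) Some frame $g$ satisfies $\|\beta^g(y)\|_W\le\|\Delta(y)\|_W$.*

*(c) Suppose that $r_{ij}\le r$ on $W$ and $|y'_i-y_i|=t_i$. Then, for every frame,*

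$$\|\beta^g(y')\|_W^2\lesssim\|\beta^g(y)\|_W^2+|W|\sum_it_i^2(r^2+t_i^2).$$

*Proof.* (a) Use (2) and $2|w_i||w_j|\le\sqrt{\ell_j}\rho_i+\sqrt{\ell_i}\rho_j$.

(b) Let $L$ be a least-squares affine fit of $y$. The matrix $w$ with rows $w_i(y_i)$ then satisfies $Pw=0$. We have $\beta=\beta P$, and we can choose $Z$ to make $P\beta P=P\beta$ symmetric. Equation (2) reads $\Delta=\beta+\beta^T-2ww^T$, so $\Delta P=\beta+P\beta$ and $P\Delta P=2P\beta$. Thus $\beta=(I-P)\Delta P+\frac12P\Delta P$, whose norm is at most $\|\Delta\|_W$.

(c) The entry $\beta_{ij}$ changes by $|y_i'-Lp_j|^2-|y_i-Lp_j|^2$. The square of this is

$$\lesssim t_i^2\big(t_i^2+r^2+|\Delta_{ij}(y)|+|w_j(y_j)|^2\big).$$

Write $a=\|\beta^g(y)\|_W$ and $b^2=|W|\sum t_i^2(r^2+t_i^2)$. By Cauchy–Schwarz, (a) and (3), the sum over $i,j$ is $\lesssim b^2+ab$. ∎

To compare two frames $g,g'$, put $u_i=L'p_i-Lp_i$. Then

$$\beta^{g'}_{ij}(s)-\beta^g_{ij}(s)=-2\langle w_i(s),u_j\rangle+\Gamma_{ij}, \tag{4}$$

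where $\Gamma=\Gamma(g,g')$ is $uu^T$ plus the antisymmetric matrix with entries

$$\langle u_i,Lp_j\rangle-\langle Lp_i,u_j\rangle+(Z'-Z)(p_i,p_j).$$

On $W$ we have $\Gamma=P\Gamma P$. Define $D_W(g,g')=\|\Gamma\|_W$, which is at least $\|uu^T\|_W$.

**Lemma 4.** *(a) $D_W$ is symmetric, and $D_W(g,g'')\le2D_W(g,g')+2D_W(g',g'')$.*

*(b) $\rho_i^{g'}(s)^2\le8\big(\rho_i^g(s)^2+\ell_iD_W(g,g')^2\big)$.*

*(c) For every configuration $y$, $\ D_W(g,g')\lesssim\|\beta^g(y)\|_W+\|\beta^{g'}(y)\|_W$.*

*(d) Given $g$ and $a,b>0$, one can list a set $\mathcal N_W(g;a,b)$ of $(2+a/b)^{O(1)}$ frames such that every frame within $D_W$-distance $a$ of $g$ is within distance $b$ of a member.*

*Proof.* Let $u'$ belong to the pair $g',g''$. From (4),

$$\Gamma(g',g)=\Gamma(g,g')^T,\qquad \Gamma(g,g'')=\Gamma(g,g')+\Gamma(g',g'')+2uu'^T. \tag{5}$$

Part (a) follows because $\|uu'^T\|_W^2\le\|uu^T\|_W\|u'u'^T\|_W$.

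For (b), write $D=D_W(g,g')$. Row $i$ of $\Gamma$ has norm at most $\sqrt{\ell_i}D$. So (4) gives

$$\rho^{g'}_i\le\rho_i^g+2(\sqrt{\ell_i}\rho_i^gD)^{1/2}+\sqrt{\ell_i}D\le2(\rho_i^g+\sqrt{\ell_i}D).$$

For (c), solve (4) for $\Gamma$ at $s=y_i$, use $u_i=w_i-w_i'$, and apply (3) to both frames.

For (d), parametrize frames relative to $g$ by $u$ and the antisymmetric part of $\Gamma$, written in an orthonormal basis of the range of $P$. There are $O(1)$ coordinates. In the given ball they are $O(\sqrt a)$ for $u$ and $O(a)$ for the antisymmetric part. We may assume $b\le a$. By (5), grids whose spacings are small constant multiples of $b/\sqrt a$ and $b$ suffice. ∎

### States

A *state* of an internal node $v$ is a triple $(T,o,g)$, consisting of a budget, a centre and a frame. Given the state $(T_u,o_u,g_u)$ of its parent, we permit the following choices:

- $T$ is a power of two in $[T_u/8,\ c_1n^2]$;
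- $o\in o_u+R_v\mathbb Z^d$ and $|o-o_u|\le c_1R_v$;
- $g\in\mathcal N_{C_v}(g_u;\ c_2R_v\sqrt T,\ R_v\sqrt T)$.

At the root we use $T_u=2^{-\Lambda}$, $o_u=0$ and $g_u=(0,0)$, and the net has radius $c_2n$.

There are only $2^{O(\Lambda)}$ sequences of states along a path from the root. Indeed, $\log_2T+3\cdot\text{depth}$ is nondecreasing within a range of length $O(\Lambda)$. Given the budgets, there are $2^{O(\Lambda)}$ choices at the root and $O(1)$ at each later node.

We now define the *correct* states, which depend on $q$. Put $\varphi_i=\sum_{j\in V}f_{ij}(q)^2$, so that $\sum_i\varphi_i\le4(E(p)+E(q))$. Call $i\in C_v$ *loose* at $v$ if $\varphi_i>N_vR_v^2/4$, and *firm* otherwise. A loose point stays loose further down the tree. If $i,j$ are firm, some $k\in C_v$ has $|f_{ik}(q)|,|f_{jk}(q)|\le R_v$, and hence $|q_i-q_j|\le4R_v$.

If $v$ has a firm point $i$, choose $o_v\in o_u+R_v\mathbb Z^d$ nearest to $q_i$. Otherwise put $o_v=o_u$. By induction, all firm points have images within $O(R_v)$ of $o_v$, and $|o_v-o_u|\lesssim R_v$.

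Let $M_v$ be the set of loose points. Define a configuration $y^v$ on $C_v$ by $y_i^v=o_v$ for $i\in M_v$ and $y^v_i=q_i$ otherwise. Put

$$\mathcal E_v=|M_v|N_vR_v^2+\sum_{i,j\in C_v}\left[f_{ij}(y^v)^2\Big(\frac{\sigma_{ij}(y^v)}{R_v}\Big)^{1/4}+|q_i-y_i^v|^2\Big(\frac{r_{ij}}{R_v}\Big)^{1/4}\right].$$

Let $T_v$ be the least power of two that is at least $\mathcal E_v+T_u/8$.

**Lemma 5.** *For every tree,*

$$\sum_vT_v\lesssim E(p)+E(q)+2^{-\Lambda}.$$

*For suitable $c_1,c_2$ there are frames $g_v$ such that the states $(T_v,o_v,g_v)$ are permitted and*

$$\|\beta^{g_v}(y^v)\|_{C_v}^2\lesssim R_v^2T_v. \tag{6}$$

*The state of $v$ depends only on $q$ and the cuts above $v$.*

*Proof.* We first show that $\sum_v\mathcal E_v\lesssim\sum_i\varphi_i$. Let $v(i)$ be the first node at which $i$ is loose, and write $N,R$ for its size and diameter. Then $NR^2<4\varphi_i$.

The first term of $\mathcal E_v$ charges $i$ a geometric series with sum $\lesssim NR^2$. At and below $v(i)$ we have $|q_i-o_v|\lesssim R$. This is because $i$ was firm at the parent of $v(i)$, unless $v(i)$ is the root, and the centres move by a geometric series. By (1), the last term therefore also charges $i$ at most $O(NR^2)$.

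In the middle term, $\sigma_{ij}(y^v)\lesssim R_v$. Pairs with a loose member are thus dominated by the first term. By (1), a pair contributes $\lesssim f_{ij}(q)^2$ in total over the nodes where both its members are firm. This proves the claim.

Since $T_v\le2\mathcal E_v+T_u/4$ and each node has two children,

$$\sum_v T_v\lesssim\sum_i\varphi_i+2^{-\Lambda}.$$

This is the stated bound. It also gives $T_v\le c_1n^2$, as $\varphi_i\le n$.

Next, $\|\Delta(y^v)\|^2_{C_v}\lesssim R_v^2\mathcal E_v$. Let $g^*$ be given by Lemma 3(b) for $y^v$. By Lemma 4(b), every frame within distance $R_v\sqrt{T_v}$ of $g^*$ satisfies (6), with a constant that does not depend on $c_2$. It remains to show that $g^*$ lies in the ball covered by the net.

Passing from $y^u$ to $y^v$ moves only points of $M_v$, each by $O(R_v)$. Lemma 3(c) and (6) at the parent give

$$\|\beta^{g_u}(y^v)\|_{C_v}^2\lesssim R_u^2T_u+|M_v|N_vR_v^4\lesssim R_v^2T_v .$$

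So $D_{C_v}(g_u,g^*)\le c_2R_v\sqrt{T_v}$ by Lemma 4(c). At the root, the entries of $\beta^{g_u}(y^v)$ are $O(1)$, and the same lemma gives a distance of at most $c_2n$. ∎

### Near pairs

In this part and the next we fix an internal node and a state $(T,o,g)$. We write $C=C_v$ and $N=N_v$, and rescale lengths so that $R_v=1$. Budgets and costs scale as squared lengths.

Put $t_{k+1}=\lfloor5t_k/4\rfloor$ and $\varrho_k=2^{-t_k}$. A near pair belongs to *band* $k$ if $\varrho_{k+1}<r_{ij}\le\varrho_k$. Only bands with $t_k\le\Lambda$ are needed. The $t_k$ grow geometrically, so $\sum_k\sqrt{t_k}\lesssim\sqrt\Lambda$.

A *patch* of band $k$ is a nonempty set $W\subseteq C$ cut out by a cube $\varrho_k(z+[0,2)^d)$ with $z\in\mathbb Z^d$. Each point lies in $2^d$ patches of each band. Before choosing the cut, assign each near pair to one patch of its band that contains it.

For $i\in W$, let $\Pi_W(i)$ be the set of $j$ such that $ij$ is assigned to $W$ and separated by the cut. The patch is *active* if some such set is nonempty. Define

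$$\omega_i=\sum_{j\in\Pi_W(i)}\frac{\ell^W_j}{r_{ij}^2},\qquad\Omega_W=\sum_{i\in W}\omega_i\ell^W_i,\qquad\mu_W=\sum_{i\in W}\ell_i^C .$$

Given a frame $g_W$ for each active patch, form the field

$$F(x)=48\sum_W\sum_{i\in W}\ \min_{s\in\mathcal S\cup\{o\}}\Big[\omega_i\,\rho_i^{W,g_W}(s)^2+|\Pi_W(i)|\,|x_i-s|^2\Big].$$

For all $s,s'$ we have $|f_{ij}(x)|\le|\Delta_{ij}(s,s')|/r_{ij}+|x_i-s|+|x_j-s'|$. Lemma 3(a) therefore gives, for every $x$ and every choice of frames,

$$\sum_{\text{separated near pairs}}(f_{ij}(x)-e_{ij})^2\le F(x)+2\sum_{\text{separated near pairs}}e_{ij}^2. \tag{7}$$

We need a short list of choices of frames, one of which makes $F(q)$ small. The following estimate controls its length.

**Lemma 6.** *If the cut is uniform in the middle third, then for every patch $W$ of band $k$ and every $a>0$,*

$$\mathbb E\ln(1+a^2\Omega_W)\lesssim a\sqrt{t_k}.$$

*Proof.* Project the points of $W$, with masses $\ell_i^W$, onto the side being cut. For a cut at $c$, let $\vartheta_\varrho(c)$ be the mass of $[c-\varrho,c+\varrho]$ divided by $\varrho$. Then $\mathbb E\vartheta_\varrho\lesssim1$.

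The Hardy–Littlewood maximal inequality [17] says that, for a finite measure on the line, the set where $\vartheta^*=\sup_\varrho\vartheta_\varrho$ exceeds $b$ has length $O(\text{total mass}/b)$. Hence $\Pr[\vartheta^*>b]\lesssim1/b$.

The band contains at most $t_k$ dyadic scales $\varrho$. Summing over them gives $\Omega_W\le4\vartheta^*\sum_\varrho\vartheta_\varrho$. Consequently

$$\Pr\big[\sqrt{\Omega_W}>2z\big]\le\Pr\big[\vartheta^*>z/\sqrt{t_k}\big]+\Pr\Big[\sum_\varrho\vartheta_\varrho>z\sqrt{t_k}\Big]\lesssim\frac{\sqrt{t_k}}z.$$

Integrating this tail against the derivative of $\ln(1+4a^2z^2)$ proves the statement. ∎

Put $Y_W=\Lambda\gamma^{-2}\mu_W^2\Omega_W$, and call a cut *admissible* if

$$\prod_W(1+Y_W)\le2^{c_3\Lambda/\gamma}. \tag{8}$$

Within a band, $\sum_W\mu_W\lesssim1$. Lemma 6 thus gives $\mathbb E\sum_W\ln(1+Y_W)\lesssim\Lambda/\gamma$. For a suitable integer $c_3$, at least half of the positions are admissible, and restricting to them at most doubles the expectation of a nonnegative quantity. The condition depends only on the template and on how the cut partitions $C$, so Algorithm 1 can be carried out in polynomial time.

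**Lemma 7.** *Suppose the state is correct, and write $y=y^v$. For a patch $W$ of band $k$, put*

$$G_W=\sum_{i,j\in W}f_{ij}(y)^2\min\{1,\sigma_{ij}(y)/\varrho_k\}^2,\qquad b_W=\sum_{i\in W}\rho_i^{C,g}(y_i)^2 .$$

*There are a configuration $y^W$, taking values among those of $y$, and a frame $g^*_W$, both independent of the cut, such that*

$$\varrho_k^{-2}\|\beta^{g_W^*}(y^W)\|_W^2+|W|\sum_{i\in W}|y_i-y_i^W|^2\lesssim G_W,\qquad D_W(g,g^*_W)^2\lesssim\mu_Wb_W .$$

*Proof.* Let $r=2\sqrt d\,\varrho_k$, which bounds $r_{ij}$ on $W$. Let $\kappa_i$ be the mean of $|y_i-y_j|$ over $j\in W$, and let $a$ minimize $\kappa_a$. Then $|y_i-y_a|\le\kappa_i+\kappa_a\le2\kappa_i$. Obtain $y^W$ by moving to $y_a$ every point with $\kappa_i>4r$. All of $y^W$ lies within $8r$ of $y_a$.

If $i$ is moved, the points $j$ with $|y_i-y_j|>2r$ account for at least half of the mean $\kappa_i$. For these points, $f_{ij}(y)\ge|y_i-y_j|/2$ and $\sigma_{ij}(y)\ge\varrho_k$. Hölder's inequality gives

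$$|W|\sum_{\text{moved}}\kappa_i^2\lesssim G_W,\qquad|W|\sum_{\text{moved}}\kappa_i^4\lesssim\|\Delta(y)\|_W^2. \tag{9}$$

The first inequality bounds the displacements. It also gives $\|\Delta(y^W)\|_W^2\lesssim r^2G_W$, because pairs with a moved member have $|\Delta_{ij}(y^W)|\lesssim r^2$ and the other pairs have $\sigma_{ij}\lesssim r$. Take $g_W^*$ from Lemma 3(b) for $y^W$.

The second inequality in (9), with Lemma 3(a) and (c), gives $\|\beta^g(y^W)\|_W\lesssim\|\beta^g(y)\|_W$. We also have

$$\|\beta^{g_W^*}(y^W)\|_W\le\|\Delta(y^W)\|_W\lesssim\|\beta^g(y^W)\|_W .$$

Lemma 4(c) now gives $D_W(g,g_W^*)^2\lesssim\|\beta^g(y)\|_W^2$. This is at most $\mu_Wb_W$, since $\beta_{ij}^2\le\ell_j^C(\rho_i^C)^2$. ∎

**Proposition 8.** *From a state and an admissible cut one can construct a list of $2^{O_\gamma(\Lambda)}$ assignments $W\mapsto g_W$ with the following properties.*

*(a) Over the whole list, a patch of band $k$ receives only $2^{O(t_k)}$ different frames.*

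*(b) If the state is correct, the least value of $F(q)$ over the list has expectation $\lesssim\gamma^{1/4}T$, the expectation being over the cut.*

*Proof.* Suppose the state is correct. Evaluate the minimum in $F(q)$ at $s=y_i^W$, and use Lemma 4(b). In band $k$ we have $\omega_i\lesssim2^{t_k/2}\varrho_k^{-2}$, so Lemma 7 gives

$$F(q)\lesssim\sum_k\sum_{W\text{ active in band }k}2^{t_k/2}G_W+\sum_W\sum_{i\in W}|\Pi_W(i)|\,|q_i-y_i|^2+\sum_W\Omega_WD_W(g_W,g_W^*)^2 .$$

A patch is active with probability $\lesssim2^{-t_k}$, and within band $k$ we have $\sum_WG_W\lesssim2^{t_k/4}\mathcal E_v$. So the first sum has expectation $\lesssim\sum_k2^{-t_k/4}\mathcal E_v\lesssim\gamma^{1/4}T$. A near pair is separated with probability $\lesssim r_{ij}\le\gamma^{3/4}r_{ij}^{1/4}$, so the second sum has expectation $\lesssim\gamma^{3/4}T$. We design the list to control the third.

Put $\chi_W=\Omega_WD_W(g,g_W^*)^2/(1+Y_W)$. Lemma 7 and the inequality $Y/(1+Y)\le\ln(1+Y)$ give

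$$\chi_W\lesssim\frac{\gamma^2b_W}{\Lambda\mu_W}\ln(1+Y_W).$$

By Lemma 6, $\mathbb E\chi_W\lesssim\gamma b_W\sqrt{t_k/\Lambda}$. By (6), $\sum_Wb_W\lesssim T$ within each band. Therefore

$$\mathbb E\sum_W\chi_W\lesssim\gamma T. \tag{10}$$

Call $W$ *heavy* if $Y_W>1$. By (8), the number $M$ of heavy patches is $O_\gamma(\Lambda)$. Every other active patch provisionally receives the frame $g$, and contributes at most $2\chi_W$.

If $M>0$, enumerate all numbers $\chi=2^j\gamma T/M$ with $0\le j\le O_\gamma(\Lambda)$. Also enumerate all positive integers $k_W$, indexed by the heavy patches, with sum at most $2M$. For each choice, let every heavy patch provisionally receive any member of

$$\mathcal N_W\Big(g;\ \sqrt{(1+Y_W)k_W\chi/\Omega_W},\ \sqrt{k_W\chi/\Omega_W}\Big).$$

The number of assignments is at most $O_\gamma(\Lambda)\,4^M\prod_W(1+Y_W)^{O(1)}=2^{O_\gamma(\Lambda)}$.

Take the least $j\ge0$ for which $M\chi\ge\sum_W\chi_W$. It lies in the enumerated range because $\sum_W\chi_W\le2^{O(\Lambda)}T$. Take $k_W=\lfloor\chi_W/\chi\rfloor+1$. Then each $g_W^*$ lies in the ball covered by its net. For some assignment, the heavy patches therefore contribute at most

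$$\sum_W k_W\chi\le2M\chi\le2\gamma T+4\sum_W\chi_W .$$

By (10), the third sum has expectation $\lesssim\gamma T$ for this provisional assignment.

Finally, to obtain (a), replace each provisional frame by a nearest member of

$$\mathcal N_W\big(g;\ c_4\sqrt T,\ 2^{-(d+4)t_k/2}\sqrt T\big).$$

For suitable $c_4$, the ball covered by this net contains $g_W^*$, by Lemma 7. By Lemma 4(a), the replacement multiplies $D_W(g_W,g_W^*)^2$ by at most a constant and adds $O(2^{-(d+4)t_k}T)$. Band $k$ has $O(2^{dt_k})$ patches, each with $\Omega_W\lesssim2^{5t_k/2}$. The total added is thus $\lesssim\gamma T$. ∎

### Far pairs

Let $A$ and $B$ be the two sides of the cut. For matchings $x$ on $A$ and $y$ on $B$, put

$$I(x,y)=\sum\big(f_{ij}(x_i,y_j)-e_{ij}\big)^2,\qquad\|e\|^2=\sum e_{ij}^2,$$

where the sums run over far pairs in $A\times B$. In this part $\rho_i$ and $\ell_i$ refer to $C$ and $g$.

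Let $\nu_i=\sum_{j\in C}r_{ij}^{1/4}$, and define

$$U_i(s)=\min\big\{\rho_i(s)^2,\ \ \rho_i(o)^2+N+\nu_i|s-o|^2\big\}.$$

Call $s$ *attached* for $i$ if the first term attains the minimum, and *detached* otherwise. Let $U$ be the field $\sum_iU_i$. For the correct state, (6) and the definition of $\mathcal E_v$ give

$$U(q)\le T':=c_5T .$$

Partition $C$ into $O_\gamma(1)$ groups of template diameter at most $\gamma/2$. If the group of $i$ has $N(i)$ members, put $\lambda_i=\ell_i+1/N(i)$. Then

$$\sum_i\lambda_i\lesssim_\gamma1,\qquad\lambda_i\ge1/N,\qquad1/\nu_i\lesssim_\gamma\lambda_j\ \text{ for every far pair }ij .$$

The *size* of a position $s$ for $i$ is $\sqrt{U_i(s)/\lambda_i}$.

**Lemma 9.** *Let $ij$ be a far pair. Let $s,\tilde s$ have size at most $a$ for $i$, and let $s'$ have size at most $a'$ for $j$. Then*

$$f_{ij}(s,s')^2\lesssim_\gamma\lambda_i\lambda_j(a+a')^2, \tag{11}$$

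$$\big(f_{ij}(s,s')-f_{ij}(\tilde s,s')\big)^2\lesssim_\gamma\lambda_i\lambda_j\,a^{1/2}(a+a')^{3/2}. \tag{12}$$

*Moreover, for $0<\eta<1$, the positions of size at most $a$ for $i$ can be divided into $(2/\eta)^{O(1)}$ classes, independently of $j$ and $s'$, so that (12) holds with an extra factor $\eta$ within each class.*

*Proof.* If $s$ is detached, then $|s-o|^2\le\lambda_ia^2/\nu_i\lesssim_\gamma\lambda_i\lambda_ja^2$, and $o$ is attached with size at most $a$. Since $f_{ij}$ is 1-Lipschitz in each argument, it suffices to prove (11) for attached $s,s'$ and (12) for attached $s,\tilde s$. Dividing the detached positions into classes of diameter $\eta a\sqrt{\lambda_i/\nu_i}$ gives the last assertion for them.

For attached $s,s'$, Lemma 3(a) gives $|\Delta_{ij}|\lesssim\sqrt{\lambda_i\lambda_j}(a+a')$. As $|f_{ij}|\le|\Delta_{ij}|/\gamma$, this proves (11).

For attached $s$, the vector $(\beta_{ik}(s))_{k\in C}$ has norm at most $a\sqrt{\lambda_i}$ and lies in a space of dimension at most $d+1$. Also $|w_i(s)|\le\sqrt{\lambda_ia}$. Divide the attached positions into classes within which these two vectors vary by at most $\eta$ times these bounds. The computation below applies to two positions in one class, and with $\eta=2$ to any two attached positions.

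If $s'$ is detached, then $\lambda_ja'^2\ge N\ge1/\lambda_j$, so $\lambda_ja'\ge1$. The left side of (12) is then at most

$$|s-\tilde s|^2\le\eta^2\lambda_ia\le\eta^2\lambda_i\lambda_jaa'.$$

If $s'$ is attached, write $\Delta,\tilde\Delta$ for the two values of $\Delta_{ij}$. By (2),

$$|\Delta-\tilde\Delta|\le\eta\sqrt{\lambda_i\lambda_j}\,(a+2\sqrt{aa'}).$$

Treating the cases $|\Delta|\le\gamma^2/2$ and $|\Delta|>\gamma^2/2$ separately, we find

$$\Big(\sqrt{r_{ij}^2+\Delta}-\sqrt{r_{ij}^2+\tilde\Delta}\Big)^2\le2\gamma^{-2}|\Delta-\tilde\Delta|\,(|\Delta|+|\tilde\Delta|).$$

Together with the bound on $|\Delta|$ and $|\tilde\Delta|$ above, this proves the statement. ∎

**Lemma 10.** *Given $\tau,\xi>0$, one can construct a list of fields on $A$, of length bounded in terms of $d,\gamma,\xi$, with the following property. For every $y$ with $U(y)\le\tau$ there are a listed field $h$ and a number $c$ such that*

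$$|I(x,y)-h(x)-c|\le\xi\big(U(x)+\tau+\|e\|^2\big)\qquad\text{for all }x .$$

*The same holds with the sides exchanged.*

*Proof.* Choose a large $H$ and then a small $\eta$, both depending only on $d,\gamma,\xi$. Call a position *tame* if its size is at most $\alpha=H\sqrt\tau$. Let $x^0$ and $y^0$ give every point a scene position of least size.

Round a tame scene position to a scene position of least size in its class, using Lemma 9 with $a=\alpha$. Round every other position to the corresponding entry of $x^0$ or $y^0$. Write $\hat x,\hat y$ for the rounded matchings. Rounding never increases a size.

Put $\partial(x,\tilde x;y,\tilde y)=I(x,y)-I(\tilde x,y)-I(x,\tilde y)+I(\tilde x,\tilde y)$. Then

$$I(x,y)=I(x,y^0)+c+\partial(x,\hat x;y,y^0)+\partial(\hat x,x^0;y,\hat y)+\partial(\hat x,x^0;\hat y,y^0),$$

where $c=I(x^0,y)-I(x^0,y^0)$.

We first show that the first two $\partial$ terms are small. Let $a_i,a'_j$ be the sizes of $x_i,y_j$, and put $X_1=U(x)$ and $X_2=U(y)$. In $\partial(x,\hat x;y,y^0)$, each pair $ij$ contributes four terms, which we group into two differences. If $x_i$ is tame we take differences in the first argument, and otherwise in the second.

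By Lemma 9, the squared changes in $f_{ij}$ in these differences have sum

$$\lesssim_\gamma\ \eta\sum_{i,j}\lambda_i\lambda_j(\alpha+a_j')^2+\sum_{i:\,a_i>\alpha}\sum_j\lambda_i\lambda_j\big(a_i^{3/2}a_j'^{1/2}+a_j'^2\big)$$

$$\lesssim_\gamma\ \eta(\alpha^2+X_2)+\frac{X_1X_2^{1/4}}{\alpha^{1/2}}+\frac{X_1X_2}{\alpha^2}.$$

Whenever $\min(X_1,X_2)\le\tau$, this is $\lesssim_\gamma(\eta H^2+H^{-1/2})(X_1+X_2+\tau)$.

Now use $|(f-e)^2-(\tilde f-e)^2|\le|f-\tilde f|(|f|+|\tilde f|+2|e|)$, Cauchy–Schwarz and (11). They give

$$|\partial(x,\hat x;y,y^0)|\lesssim_\gamma(\eta H^2+H^{-1/2})^{1/2}\big(U(x)+\tau+\|e\|^2\big).$$

The same argument with the sides exchanged bounds the second $\partial$ term. Choose $H$ and $\eta$ so that each is at most a third of the allowed error.

The last $\partial$ term is a bilinear form $u(x)^T\mathsf Mv(y)$. Its coordinates are indexed by a point together with one of its class representatives, other than its entry in $x^0$ or $y^0$. The vector $u(x)$ has entry $\sqrt{\lambda_i}$ at $(i,\hat x_i)$, when this is a coordinate, and zero elsewhere. The vector $v(y)$ is defined likewise. Both have norm $O_\gamma(1)$.

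All positions involved in $\mathsf M$ are tame. By (11), its entries are $\lesssim_\gamma\sqrt{\lambda_i\lambda_j}\,\alpha^2+\alpha|e_{ij}|$, and they vanish unless $ij$ is far. Each point has boundedly many representatives, so $\|\mathsf M\|_F\le K_0(\tau+\|e\|^2)$ with $K_0=K_0(d,\gamma,\xi)$.

For any $\zeta>0$, at most $\zeta^{-2}$ singular values of $\mathsf M$ exceed $\zeta\|\mathsf M\|_F$. Hence the vectors $\mathsf Mv(y)$ have a net of bounded size with any prescribed constant precision relative to $\|\mathsf M\|_F$. It can be built from approximate leading singular vectors, found by power iteration. For a fine enough net, the fields $h(x)=I(x,y^0)+u(x)^Tz$, with $z$ in the net, have the required property. ∎

**Proposition 11.** *From a state and a cut one can construct lists of $O_\gamma(1)$ fields on $A$ and on $B$ with the following property. If the state is correct, there is a listed $h$ on $A$ such that for every $x$ there is a listed $h'$ on $B$ satisfying, for all $y$,*

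$$I(x,y)-I(q_A,q_B)\le h(x)-h(q_A)+h'(y)-h'(q_B)+O(\gamma)\big(T+\|e\|^2\big).$$

*Proof.* Apply Lemma 10 with $\tau=T'$ and $\xi=\gamma$, and add $3\gamma U$ to every field. For the resulting field $h$ that corresponds to $y=q_B$,

$$I(x,q_B)-I(q_A,q_B)\le h(x)-h(q_A)-2\gamma U(x)+O(\gamma)(T+\|e\|^2).$$

It remains to find $h'$ with

$$I(x,y)-I(x,q_B)\le h'(y)-h'(q_B)+2\gamma U(x)+O(\gamma)(T+\|e\|^2). \tag{13}$$

Put $Y=U(y)+U(q_B)$. Inequalities (11) and (12), with Cauchy–Schwarz and Hölder's inequality, give

$$|I(x,y)-I(x,q_B)|\lesssim_\gamma Y^{1/8}\big(U(x)+Y+\|e\|^2\big)^{7/8}.$$

By Young's inequality, the left side is at most $\gamma(U(x)+\|e\|^2)+KY$ for some $K=K(d,\gamma)\ge1$.

If $U(x)\ge2KT'/\gamma$, then $h'=KU$ satisfies (13). Otherwise apply Lemma 10 with the sides exchanged, $\tau=2KT'/\gamma$ and $\xi=\gamma^2/(2K)$. Adding $\gamma U$ to the field that corresponds to $x$ gives (13). The list on $B$ consists of $KU$ and all the fields obtained in this second way. ∎

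### Message passing

We return to the units of the round. Write $E_v$ for the stress of the pairs within $C_v$. The message sent to a node is a field $\Theta$ on its points, and the root receives $\sum_i\theta_i$.

> **Algorithm 2: Solve$(v,\Theta)$.**
> 1. If $N_v\le1$, return a minimizer of $\Theta$.
> 2. Otherwise enumerate all permitted states, all fields $F$ from Proposition 8, and all pairs $h,h'$ from Proposition 11.
> 3. For each choice, solve the child containing $A$ with the restriction of $\Theta+F+h$. Solve the child containing $B$ with the restriction of $\Theta+F+h'$. Concatenate the answers.
> 4. Return a concatenation minimizing $E_v+\Theta$.

A call at $v$ is determined by its *context*. For every ancestor, the context records its state, the listed field ($h$ or $h'$) sent towards $v$, and the frames of those of its active patches that meet $C_v$. Answers are stored, so each context is solved once.

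**Proposition 12.** *The round takes time $2^{O_\gamma(\Lambda)}$, and its output $x$ satisfies*

$$\mathbb E\,J(x)\le J(q)+O(\gamma^{1/4})\big(E(p)+E(q)+2^{-\Lambda}\big).$$

*Proof.* The tree has $O(n\Lambda)$ nodes, and each context takes time $2^{O_\gamma(\Lambda)}$. So for the time bound it suffices to count the contexts at a node $v$. The states and the fields $h,h'$ of its ancestors offer $2^{O_\gamma(\Lambda)}$ possibilities. Fix them, and consider the patch frames.

Let $z_u$ be the distance from the box of $v$ to the cutting hyperplane of an ancestor $u$. Divide the ancestors into $2d$ groups, according to the direction of the cut and the side of it on which $v$ lies. If $u'$ follows $u$ in a group, then the cut of $u'$ lies between the cut of $u$ and the box of $v$. Since it falls in a middle third,

$$z_u\ge z_{u'}+\frac{R_{u'}}{3\sqrt d}. \tag{14}$$

As $R_{u'}\ge R_v$, only $O(1)$ ancestors have $z_u<R_v$. Each of these offers $2^{O_\gamma(\Lambda)}$ possibilities by Proposition 8.

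Suppose instead that $z_u\ge R_v$. An active patch of band $k$ at $u$ can meet $C_v$ only if $2^{1-t_k}R_u\ge z_u$. Its cube then has side at least $R_v$, so only $O(1)$ patches of that band meet $C_v$. By Proposition 8(a) and the geometric growth of $t_k$, the ancestor $u$ offers $(2R_u/z_u)^{O(1)}$ possibilities.

Within each group, (14) makes the product of the ratios $2R_u/z_u$ over these ancestors telescope. It is at most $(6\sqrt d)^{O(\Lambda)}/R_v=2^{O(\Lambda)}$. This proves the time bound.

For the error, let $\mathrm{err}_v$ be the largest excess of $E_v+\Theta$ at the returned answer over its value at $q$, among the contexts in which all ancestors have their correct states. At a leaf, $\mathrm{err}_v\le0$.

At an internal node, consider the correct state and the listed field $F_v$ that minimizes $F(q)$. Take $h$ from Proposition 11, let $x$ be the answer of the first child, and take the corresponding $h'$. Add the guarantees of the two children, the inequality of Proposition 11, and (7). The fields $h$ and $h'$ cancel. Discarding the nonnegative cost of $q$ on the separated near pairs, we obtain

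$$\mathrm{err}_v\le\sum_{\text{children }v'}\mathrm{err}_{v'}+F_v(q)+2\sum_{\text{near}}e_{ij}^2+O(\gamma)\Big(T_v+\sum_{\text{far}}e_{ij}^2\Big),$$

where the last two sums run over pairs separated at $v$.

Sum over the tree. Conditionally on the cuts above $v$, Proposition 8 gives $\mathbb E F_v(q)\lesssim\gamma^{1/4}T_v$. Each pair is separated once. The probability that this happens while it is near is $O(\gamma)$, by summing $O(r_{ij}/R_v)$ over the nodes containing it with $R_v\ge r_{ij}/\gamma$. Since $\sum_{i<j}e_{ij}^2=E(p)$, Lemma 5 completes the proof. ∎

Iterating the round removes the dependence on the template.

**Theorem 13.** *Fix $d\ge1$ and $\varepsilon>0$. Given arbitrary nonnegative dissimilarities on $n$ objects, nonnegative unary costs, and a finite scene in $\mathbb R^d$ of spread $\Phi$, a randomized algorithm finds a matching $x$ with*

$$J(x)\le(1+\varepsilon)\min J$$

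*with probability at least $1-2^{-n}$. It uses $(n\Phi)^{O_{d,\varepsilon}(1)}$ arithmetic operations.*

*Proof.* We use the units of Section 2. Let $q$ minimize $J$. The algorithm includes the list of Lemma 1 among its candidates, so we may assume that $E(q)\ge\tau_0$.

Given a matching $x$, form a template by shifting $x_i$ a distance $i\sqrt{\tau_0}/n^2$ along the first axis. The template points are at least $\sqrt{\tau_0}/n^2$ apart, and $E(p)\le2E(x)+\tau_0$. They fit with the scene in a cube of diameter $R\lesssim\Phi$. We may take $\Lambda=O(\log(n\Phi))$, large enough that $2^{-\Lambda}R^2\le\tau_0$. One round then produces a matching $x'$ with

$$\mathbb E\,J(x')\le J(q)+\zeta\big(J(q)+E(x)\big),\qquad\zeta=O(\gamma^{1/4}).$$

Choose $\gamma$ so that $\zeta\le\min(1/2,\varepsilon/10)$. Start with a constant matching, whose stress is at most $2E(q)+n^2\Phi^2\le(n\Phi)^{O(1)}J(q)$. Since $E\le J$, after $O(\log(n\Phi))$ rounds we have $\mathbb E\,J(x)\le(1+5\zeta)J(q)$.

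Markov's inequality, applied to $J(x)-J(q)\ge0$, gives success probability at least $\frac12$. Return the best candidate from $n$ independent runs and the list of Lemma 1. ∎

## 4 Multidimensional Scaling

We now let the points range over all of $\mathbb R^d$. Write $E^*$ for the least stress and $\delta_{\max}$ for the largest dissimilarity. The algorithms below are randomized, succeed with probability at least $\frac12$, and use the arithmetic model of Section 2.

**Corollary 14.** *Fix $d$ and $\varepsilon>0$.*

*(a) For arbitrary nonnegative dissimilarities and $0<\eta<1$, a configuration of stress at most $(1+\varepsilon)E^*+\eta\delta_{\max}^2$ can be found in time $(n/\eta)^{O_{d,\varepsilon}(1)}$.*

*(b) If the dissimilarities are integers bounded by $B\ge1$, a configuration of stress at most $(1+\varepsilon)E^*$ can be found in time $(nB)^{O_{d,\varepsilon}(1)}$.*

*Proof.* (a) Scale so that $\delta_{\max}=1$. A constant configuration has stress at most $n^2$, so an optimal one has diameter at most $n+1$. Rounding it to a grid of spacing $a$ increases $\sqrt E$ by at most $n\sqrt d\,a$. Take as the scene such a grid in a cube of side $2(n+1)$, with $a$ a small multiple of $\sqrt\eta/n$ depending on $d$ and $\varepsilon$. Apply Theorem 13 with a smaller $\varepsilon$.

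(b) Consider the integer matrix $G_{ij}=\delta_{1i}^2+\delta_{1j}^2-\delta_{ij}^2$. If it is positive semidefinite of rank at most $d$, factoring $G/2$ gives a configuration of stress zero.

Otherwise $G$ has a nonzero minor of order $d+1$, or a negative principal minor of order at most $d$. That minor has absolute value at least 1. For the matrix formed in the same way from an optimal configuration, the corresponding minor is zero in the first case and nonnegative in the second. If $E^*\le1$, the entries of the two matrices differ by $O(B\sqrt{E^*})$, so the minors differ by $O(B^{2d+1}\sqrt{E^*})$. Hence

$$E^*\gtrsim B^{-4d-2}. \tag{15}$$

Now apply (a) with $\varepsilon/2$ in place of $\varepsilon$, and with $\eta$ a small multiple of $\varepsilon B^{-4d-4}$. ∎

On the line the bound on the dissimilarities can be removed. This answers the question of [6] for randomized algorithms in our arithmetic model.

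**Corollary 15.** *For $d=1$, fixed $\varepsilon>0$ and arbitrary nonnegative rational dissimilarities, a configuration of stress at most $(1+\varepsilon)E^*$ can be found in time polynomial in the length of the input.*

*Proof.* Assume that $\varepsilon$ is small, clear denominators, and dispose of the case $E^*=0$ as above. Let $p$ be any configuration, put $\sigma^2=E(p)$, and let $q$ be optimal. Corresponding distances in $p$ and $q$ differ by at most $2\sigma$.

Let $a$ and $b$ be the leftmost and rightmost points of $p$. Translate and reflect $q$ so that $q_a=p_a$ and $q_b\ge q_a$. If $q_i\ge q_a$, then $|q_i-p_i|\le2\sigma$. If $q_i<q_a$, comparing the distances to $b$ gives $(p_i-p_a)+(q_a-q_i)\le4\sigma$. In both cases $|q_i-p_i|\le4\sigma$.

Obtain $p'$ by shrinking to $8\sigma$ every longer gap between consecutive points of $p$. Put

$$\delta'_{ij}=\delta_{ij}-|p_i-p_j|+|p_i'-p_j'|,$$

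which is nonnegative. For displacements with $|u_i|\le4\sigma$, the stress of $p'+u$ with respect to $\delta'$ equals the stress of $p+u$ with respect to $\delta$. Indeed, pairs not spanning a shrunken gap are unchanged, and the other pairs keep their order.

Apply Theorem 13 to $\delta'$, with a grid of spacing $\varepsilon\sigma/n$ as the scene and with unary costs that enforce $|u_i|\le4\sigma$. The spread is $O(n^2/\varepsilon)$. The result is a configuration with

$$\sqrt E\le(1+\varepsilon)\big(\sqrt{E^*}+2\varepsilon\sigma\big).$$

Iterate from a constant configuration, repeating each step enough times to make its failure probability negligible. By (15), after $O(\log(nB))$ steps the stress is $(1+O(\varepsilon))E^*$, where $B$ bounds the integer dissimilarities. Rescaling $\varepsilon$ proves the statement. ∎

## 5 Conclusions

Rigidity and message passing suffice to minimize the stress of the complete matching model to within $1+\varepsilon$, for arbitrary dissimilarities. For fixed $d$ and $\varepsilon$, the randomized running time is polynomial in the number of objects and the spread of the scene. Frames take the place of the sparse rigid graph of [1], and the current solution takes the place of the template.

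The exponent of the running time is large, and we make no claim of practical efficiency. The guarantee does not cover injective matchings or weighted stress. We have also not obtained a purely multiplicative scheme for MDS in dimensions $d\ge2$ whose running time is polynomial in $\log B$ rather than in $B$.
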